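# Does ExactBoost Boost? Sharp Depth and Round Bounds for Combinatorial and Non-decomposable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

ExactBoost repeatedly adds the base learner that most reduces a combinatorial loss. Its generalization bounds are useful once the training loss is small, but they do not say whether it becomes small. This paper determines what the procedure achieves with trees of depth $d$ when stumps have edge $\gamma$. Without margin adjustment, the worst-case Kolmogorov–Smirnov (KS) statistic converges to exactly $\tanh(d\operatorname{artanh}\gamma)$, however ties are broken. Thus stumps are not boosted at all, while depth of order $1/\gamma$ is necessary and sufficient, far below the depth $1/\gamma^2$ that a single tree needs. Between these depths the number of rounds is $\exp(\Theta(1/(d\gamma^2)))$, and the constant in the exponent is identified. The same depth threshold holds for AUC and, up to a logarithm, for precision at $k$. Finally, any positive margin parameter reduces the worst-case KS guarantee to that of a single tree.

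## 1 INTRODUCTION

Scores are often judged by metrics that count ranking mistakes. Take a sample $(X_i,y_i)_{i=1}^n$ with $n_1>0$ positives ($y_i=1$) and $n_0>0$ negatives ($y_i=0$), and let $P_1$ and $P_0$ be uniform on the two classes. Three standard losses of a score $S$ are

$$\widehat{\mathrm{AUC}}_\theta(S)=(P_1\times P_0)\{(x,x'):S(x)-S(x')\le\theta\},\tag{1}$$

$$\widehat{\mathrm{KS}}_\theta(S)=\min_{s\in\mathbb R}\,\big[P_1\{S\le s+\theta\}+P_0\{S>s\}\big],\tag{2}$$

$$\widehat{\mathcal E}_k(S)=\tfrac1n\,\#\{\text{negatives among the $k$ highest scores}\}.\tag{3}$$

Here $\theta\ge0$ is a margin parameter, omitted when it is zero. In (3), $1\le k\le n_1$ and equal scores are ordered by index. This loss is the excess of the precision at $k$ (P@k) loss over its minimum $1-k/n$.

Csillag et al. (2022) proposed ExactBoost, which minimizes such losses without a surrogate. Starting from an initial score $S_0$, it sets

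$$S_t=(1-\lambda_t)S_{t-1}+\lambda_th_t,\tag{4}$$

where $\lambda_t\in[0,1)$ and the base learner $h_t$ minimize the loss of $S_t$. They bound the population loss in terms of the margin-adjusted training loss. They use stumps, and report little practical benefit from deeper trees.

This leaves a basic question. If stumps have edge $\gamma$ under every reweighting of the sample, AdaBoost reaches training error $\varepsilon$ in $O(\gamma^{-2}\log(1/\varepsilon))$ rounds, whatever the sample size (Freund and Schapire, 1997). *Does ExactBoost also turn weak learners into strong ones?* The answer depends sharply on the depth of the trees and on the margin.

The contributions are:

- two-sided bounds on the worst-case KS loss at every depth, edge and number of rounds, with a lower bound that holds from $S_0=0$ under every tie-breaking rule;
- the exact limiting KS loss, and the sharp exponent of the number of rounds;
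- the depth threshold $\Theta(\gamma^{-1}\log(1/\varepsilon))$ for AUC and KS, and the same threshold for P@k up to a factor $\log(1/\gamma)$;
- the exact worst-case KS loss under margin adjustment, which does not improve after the first round.

**Related Work.** The closest algorithmic result is for DirectBoost (Zhai et al., 2013), which descends the 0-1 loss to a coordinatewise local minimum. No bound on the quality of such minima under weak learning appears to be known. Linear criteria can stall, both in tree growing (Kearns and Mansour, 1999) and in coordinate descent (Long and Servedio, 2021). The best guarantee for (4) that follows from earlier work concerns its first round: one tree of depth $O(\gamma^{-2}\log(1/\varepsilon))$ is already accurate (Freund, 1995; Bressan et al., 2024). The results below improve this depth quadratically and show that no further improvement is possible. Other work on weak learning treats expressivity and sample size (Alon et al., 2021; da Cunha et al., 2026) or parallel oracle calls (Lyu et al., 2024), for algorithms that may reweight the data.

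Several ingredients are borrowed:

- Sampling stumps from a large-margin vote follows Schapire et al. (1998).
- Overriding a predictor on a small region is the decision-list step of Rivest (1987) and Tosh and Hsu (2022).
- The tradeoff between error and abstention is due to Chow (1970).
- Conjunctions of width about $1/\gamma$ are known to amplify a bias $\gamma$ in the coin problem (see Cohen et al., 2014).

The limiting KS loss has the form of the error floor in two-state testing (Hellman and Cover, 1970), tandem detection (Papastavrou and Athans, 1992) and information cascades (Bikhchandani et al., 1992). Those lower bounds do not apply here, because a real-valued score can remember everything its trees have seen. A different argument is needed.

**Organization.** Section 2 fixes the setting and introduces the function that governs the bounds. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

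## 2 OVERVIEW OF THE SETTING

Fix $\gamma\in(0,1)$. A sample is *$\gamma$-separable* if some convex combination $F$ of $\pm1$-valued stumps satisfies $(2y_i-1)F(X_i)\ge\gamma$ for all $i$. By the minimax theorem, this is the usual weak learning assumption.

Let $\mathcal T_d$ be the class of trees of depth at most $d$, with stumps at the nodes and leaf values in $[-1,1]$. A *run* is a sequence (4) with $S_0\in[-1,1]^n$ in which each $(\lambda_t,h_t)$ is optimal over $[0,1)\times\mathcal T_d$. The losses take finitely many values, so minimizers exist, and usually there are many. Different tie-breaking rules give different runs.

The loss never increases along a run, since $\lambda_t=0$ is allowed. When $\theta=0$ the losses are scale invariant, so a step amounts to adding a depth-$d$ tree with arbitrary real leaf values. The published implementation also subsamples, rescales and averages. This paper studies the exact update, except in Theorem 4(ii).

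The bounds are expressed through a majority vote that may abstain. Put

$$p=\frac{1+\gamma}2,\qquad q=\frac{1-\gamma}2,\qquad R=\frac pq,\qquad b_j=\binom djp^jq^{d-j}.$$

For $c\in(0,1]$, let $\varphi:\{0,\dots,d\}\to[0,1]$ be the unique nondecreasing function, fractional at no more than one index, for which

$$\pi_+=\sum_j\varphi_jb_j\quad\text{and}\quad\pi_-=\sum_j\varphi_jb_{d-j}\quad\text{satisfy}\quad\pi_++\pi_-=c.$$

Define

$$r(c)=\pi_-/c.\tag{5}$$

To interpret this, let $d$ independent voters each be right with probability $p$, and let them answer only on the most lopsided fraction $c$ of their votes. Then $r(c)$ is the error rate among their answers.

The value $r(1)$ is the error of the plain majority. For small $c$ only unanimous votes are answered. At these two extremes (see Lemma 2),

$$\tfrac14(1-\gamma^2)^d\le r(1)\le\tfrac12(1-\gamma^2)^{d/2},\qquad r(c)=\frac1{1+R^d}\ \text{ for }c\le p^d+q^d.\tag{6}$$

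The main finding is that, in the worst case, $T$ rounds of ExactBoost perform like one vote that answers a fraction $1/T$ of the time.

## 3 THEORETICAL RESULTS

The upper bounds compare the optimal step with a random tree that overrides the score only where its stumps largely agree. The lower bounds use distracting features. Each distraction gains slightly more than any use of the informative features, and reading it takes the whole depth of a tree. As a result, the informative features never enter the score.

**Notation.** For $T\ge1$, let $\mathcal W_{\mathrm{AUC}}(T)$ and $\mathcal W_{\mathrm{KS}}(T)$ be the suprema of the loss of $S_T$ over all $\gamma$-separable samples, initial scores and runs for that loss, with $\theta=0$. Define $\mathcal W_{\mathrm{P@k}}(T)$ in the same way from (3), taking the supremum over $k$ too. A lower bound is *forced* if, for every $\eta>0$, there are a sample and an initial score for which every run has loss at least that bound minus $\eta$. No tie-breaking rule can avoid a forced bound.

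### 3.1 Boosting result for AUC loss

**Theorem 1.** *For all $d,T\ge1$ and $c\in(0,1]$,*

$$\frac{r(1)}2\,r\!\left(\frac1{2T}\right)\le\mathcal W_{\mathrm{AUC}}(T)\le\frac{r(c)}{1-r(c)}+\left(1-\frac c2\right)^T.$$

*The lower bound is forced.*

By (6), the limit as $T\to\infty$ lies between $\frac1{16}(1-\gamma)^{2d}$ and $R^{-d}$. Both decay like $\exp(-2d\gamma(1+O(\gamma)))$. Hence, for $\gamma\le1/2$ and small $\varepsilon$, the depth needed to guarantee loss $\varepsilon$ is $\Theta(\gamma^{-1}\log(1/\varepsilon))$.

### 3.2 Boosting result for KS loss

For KS the two bounds meet in the limit, and the lower bound needs no special initial score.

**Theorem 2.** *For all $d,T\ge1$ and $c\in(0,1]$,*

$$2\,r(1/T)\le\mathcal W_{\mathrm{KS}}(T)\le2\,r(c)+(1-c)^T.$$

*The lower bound is forced with $S_0=0$. In particular,*

$$\lim_{T\to\infty}\mathcal W_{\mathrm{KS}}(T)=\frac2{1+R^d}=1-\tanh(d\operatorname{artanh}\gamma).$$

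For stumps $r\equiv q$, so $\mathcal W_{\mathrm{KS}}(T)=1-\gamma$ for every $T$. The guarantee is that of the first stump.

Deeper trees are boosted, but slowly. Let $T_\varepsilon$ be the least $T$ with $\mathcal W_{\mathrm{KS}}(T)\le\varepsilon$, and write

$$I(z)=\tfrac{1+z}2\log(1+z)+\tfrac{1-z}2\log(1-z).$$

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and let $u=\operatorname{artanh}(1-\varepsilon)$. Then $T_\varepsilon$ is finite if $d\operatorname{artanh}\gamma>u$ and infinite if $d\operatorname{artanh}\gamma<u$. If $d\gamma^2\to0$ and $\liminf d\gamma>u$, then*

$$\log T_\varepsilon\sim d\,I\!\left(\frac u{d\gamma}\right).$$

*If moreover $d\gamma\to\infty$, then $\log T_\varepsilon\sim u^2/(2d\gamma^2)$. In this last regime, for $\varepsilon<1/16$, the number of rounds needed for AUC is also $\exp(\Theta(1/(d\gamma^2)))$.*

For example, take $\gamma=\varepsilon=0.1$. No number of rounds suffices at depth 14. Depth 15 suffices, but evaluating (5) shows that it needs more than 6000 rounds. AdaBoost with stumps and class-balanced initial weights needs at most 600.

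### 3.3 Boosting result for P@k loss

Under P@k, every point that enters the top $k$ displaces another. A good tree must therefore balance promotions against demotions, and a random tree does so only on average. The proof builds a balanced tree directly.

**Theorem 3.** *For all $d\ge2$ and $T\ge1$,*

$$\frac1{2(1+R^d)}\le\mathcal W_{\mathrm{P@k}}(T)\le\max\left\{\frac{\sqrt2}\gamma(1-\gamma)^{d/2-1},\ \big(1-(\gamma/2)^d\big)^T\right\}.$$

*The lower bound is forced with $k=n_0=n_1$.*

For $\gamma\le1/2$ and small $\varepsilon$, depth $\Omega(\gamma^{-1}\log(1/\varepsilon))$ is thus necessary, and depth $O(\gamma^{-1}\log(1/(\gamma\varepsilon)))$ is sufficient.

### 3.4 Margin adjustment

The generalization bounds of Csillag et al. (2022) require $\theta>0$. The loss is then no longer scale invariant, and an override shrinks the margins of the points that it leaves alone. This can stop all progress, even though $F$ has zero adjusted loss for every $\theta<2\gamma$.

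**Theorem 4.** *Let $\theta\in(0,2)$ and $d,T\ge1$, and take the loss $\widehat{\mathrm{KS}}_\theta$.*

*(i) Every run on a $\gamma$-separable sample has $\widehat{\mathrm{KS}}_\theta(S_T)\le2r(1)$.*

*(ii) For every $\eta>0$ there are a $\gamma$-separable sample and an initial score with the following property. After any $T$ updates of the form (4), optimal or not, that never increase $\widehat{\mathrm{KS}}_\theta$,*

$$\widehat{\mathrm{KS}}_\theta(S_T)\ge\widehat{\mathrm{KS}}(S_T)\ge2r(1)-\eta.$$

*The same holds for any average of such outputs.*

*(iii) On every sample, some run from $S_0=0$ never improves after its first round.*

The worst case is therefore exactly $2r(1)$, for every $T$ and every $\theta\in(0,2)$. When $1/\gamma\ll d\ll1/\gamma^2$, the limiting worst-case loss tends to zero for $\theta=0$ and stays bounded away from zero for $\theta>0$. Part (ii) also covers trees fitted on subsamples and accepted when the full loss does not increase.

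### 3.5 Ties

The hard samples above depend on $T$. For bounds that hold under every tie-breaking rule, this dependence is unavoidable.

**Proposition 1.** *Let $0\le\theta<2\gamma$ and $d\ge1$, and take the loss (1) or (2). On any $\gamma$-separable sample and from any initial score, some run reaches zero loss in finitely many rounds.*

## 4 CONCLUSION

Without margin adjustment, exact stagewise minimization does boost, provided its trees have depth of order $1/\gamma$. A single tree of that depth may still be barely better than chance. The price is a number of rounds that falls exponentially as the depth grows toward $1/\gamma^2$. For KS, the margin adjustment that yields the known generalization bounds also removes the worst-case gain from boosting.

These are worst-case statements about training loss, and they are consistent with good performance on benchmarks. Two gaps remain. The lower bounds of Theorems 1, 3 and 4(ii) use a nonzero initial score, and it is open whether they are forced from $S_0=0$. It is also open whether P@k needs the additional factor $\log(1/\gamma)$ in the depth.

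# Supplementary Material

## A Proofs and technical results

Subsection A.1 develops the tools, and Subsection A.2 applies them. Throughout,

$$\Gamma(\alpha,\beta)=\sum_j(\alpha b_j-\beta b_{d-j})_+.$$

### A.1 Technical results

#### A.1.1 The abstaining vote

The function $\varphi$ increases with $c$. At $c=1$ it equals $\mathbf 1_{[j>d/2]}+\frac12\mathbf 1_{[j=d/2]}$. So for every $c\le1$ it is supported on $j\ge d/2$ and satisfies $\varphi_j+\varphi_{d-j}\le1$. In particular $\pi_+\ge c/2$.

**Lemma 1.** *On a $\gamma$-separable sample there is a random $g\in\mathcal T_d$, with values in $\{-1,0,1\}$, such that for every $i$,*

$$\Pr\{g(X_i)=2y_i-1\}\ge\pi_+,\qquad\Pr\{g(X_i)=1-2y_i\}\le\pi_-.$$

*If $c=1$, then $g$ is almost surely $\pm1$-valued.*

*Proof.* Draw $d$ stumps independently according to the weights of $F$, and let $J(x)$ count those equal to $1$ at $x$. Draw $\xi$ uniformly from $(0,1)$. Set $g=1$ where $\xi<\varphi_J$, set $g=-1$ where $1-\xi<\varphi_{d-J}$, and set $g=0$ elsewhere. The first two cases are disjoint, and they are almost surely exhaustive when $c=1$.

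At a positive point, $J$ is binomial with success probability $(1+F(x))/2\ge p$. Since $\varphi$ is nondecreasing, $\mathbb E\varphi_J\ge\pi_+$ and $\mathbb E\varphi_{d-J}\le\pi_-$. Negative points are symmetric. □

**Lemma 2.** *The relations (6) hold, and $1-\Gamma(1,1)=2r(1)$. For every $c\in(0,1]$ there is $e_*\in(0,1/2]$ such that $\Delta=\Gamma(e_*,1-e_*)$ satisfies*

$$\Delta=c\,(e_*-r(c)),\qquad e_*-\Delta\le r(1).$$

*Proof.* The form of $\varphi$ at $c=1$ gives $2r(1)=\sum_j\min(b_j,b_{d-j})=1-\Gamma(1,1)$. This sum is at most $\sum_j\sqrt{b_jb_{d-j}}=(1-\gamma^2)^{d/2}$. By Cauchy–Schwarz,

$$(1-\gamma^2)^d\le\sum_j\min(b_j,b_{d-j})\sum_j\max(b_j,b_{d-j})\le4r(1).$$

If $c\le p^d+q^d$, then $\varphi$ is supported at $j=d$, so $r(c)=q^d/(p^d+q^d)$. This proves (6).

Let $j_*\ge d/2$ be the least index with $\varphi_{j_*}>0$, and put $e_*=1/(1+R^{2j_*-d})$. Since $b_j/b_{d-j}=R^{2j-d}$, the term $e_*b_j-(1-e_*)b_{d-j}$ has the sign of $j-j_*$. Therefore

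$$\Delta=e_*\pi_+-(1-e_*)\pi_-=c\,(e_*-r(c)).$$

Finally, $e-\Gamma(e,1-e)=\sum_j\min(eb_j,(1-e)b_{d-j})$ is concave in $e$ and symmetric about $1/2$. Its maximum is its value at $1/2$, which is $r(1)$. □

**Lemma 3.** *Let $\psi(u)=1/(1+\exp(2u))$. Fix $u>0$, and suppose $d\gamma^2\to0$ and $\liminf d\gamma>u$. Write $\Lambda=d\,I(u/(d\gamma))$.*

*(a) Some $c$ with $r(c)\le\psi(u)$ has $\log(1/c)\le(1+o(1))\Lambda$.*

*(b) Every $c$ with $r(c)\le\psi(u)$ has $\log(1/c)\ge(1-o(1))\Lambda$.*

*Proof.* Put $\tau=\operatorname{artanh}\gamma$, so that $\tau\sim\gamma$ and $R=\exp(2\tau)$. The function $I(z)/z^2$ extends to a positive continuous function on $[0,1]$. Hence $\Lambda\to\infty$, and $I(z')/I(z)\to1$ uniformly as $z'/z\to1$.

(a) Let $\Sigma$ be a sum of $d$ independent fair signs. If $z\sqrt d\to\infty$ and $\limsup z<1$, then $\log\Pr\{\Sigma\ge zd\}\sim-dI(z)$. This follows along subsequences from Cramér's theorem and the moderate deviation principle (Dembo and Zeitouni, 1998, Theorems 2.2.3 and 3.7.1).

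Take $\varphi_j=\mathbf 1_{[\tau(2j-d)\ge u]}$. Then $\pi_+/\pi_-\ge\exp(2u)$, so $r(c)\le\psi(u)$. Also $c\ge\pi_+\ge\Pr\{\Sigma\ge u/\tau\}$. Apply the tail estimate with $z=u/(d\tau)$.

(b) Fix $v\in(0,u)$ and put $z=v/(d\tau)$, which eventually lies in $(\gamma,1)$. The term $\psi(v)b_j-(1-\psi(v))b_{d-j}$ is positive only when $2j-d>zd$. Thus

$$c\,(\psi(v)-\psi(u))\le\psi(v)\pi_+-(1-\psi(v))\pi_-\le\sum_{2j-d>zd}b_j\le\exp(v-dI(z)).$$

The last step is Chernoff's bound, whose exponent per voter is $I(z)-z\tau-\frac12\log(1-\gamma^2)\ge I(z)-z\tau$. Take logarithms, pass to the limit, and then let $v\uparrow u$. □

#### A.1.2 Masked samples

All lower bounds use the following construction. Each class is divided into finitely many *types* of rational mass, and each type fixes the values of some hidden signs. Given the label $y$ and the type, the features consist of independent groups:

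- $N$ *voters*, uniform among the sign vectors with exactly $\lceil pN\rceil$ entries equal to $2y-1$;
- for each hidden sign, a *block* of $d$ coordinates, uniform among the sign vectors whose product is that sign.

The blocks are the usual parity secret sharing: any proper subset of a block is uniform, whatever the type. All probabilities are rational, so by repeating points these laws become $P_1$ and $P_0$ for a finite sample with $n_0=n_1$. The average of the voters shows that the sample is $\gamma$-separable.

Initial scores will depend only on the type. To make them functions of the features, encode the type in extra blocks of length $d+1$. No path of a depth-$d$ tree can read these, and nothing below changes.

Let $b_j^N$ be the probability that exactly $j$ of $d$ given voters equal $2y-1$. Define $\Gamma_N$ as $\Gamma$ with $b^N$ in place of $b$. As $N\to\infty$,

$$b_j^N\to b_j,\qquad\Gamma_N\to\Gamma,\qquad\omega_N:=1-\Gamma_N(1,1)\to2r(1).$$

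Every tree may be assumed to query exactly $d$ distinct coordinates on each path. To arrange this, delete redundant tests and then split shallow leaves on unused voters.

A leaf *reads* a block if its path queries all $d$ coordinates of that block. Such leaves come in sibling pairs, one for each value of the hidden sign. They all read the same block, namely the one containing the root's coordinate.

Declare some set of blocks *old*. A leaf is *fresh* if it reads a block that is not old, and *stale* otherwise. Let $w$ be the fraction of the $2^d$ leaves that are fresh.

For an assignment $z$ to the old blocks, let $\mu_\ell(z)$ be the probability of reaching leaf $\ell$ when the old blocks equal $z$, the other block coordinates are independent fair signs, and the voters follow the positive law. Define $\nu_\ell(z)$ with the negative law. For a stale leaf, these are also the conditional probabilities of $\ell$ in the sample, given the label, $z$, and any compatible type.

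**Lemma 4.** *For every $z$ and all $\alpha,\beta\ge0$,*

$$\sum_{\ell\text{ stale}}\mu_\ell(z)=1-w,\qquad\sum_{\ell\text{ stale}}\big(\alpha\mu_\ell(z)-\beta\nu_\ell(z)\big)_+\le(1-w)\,\Gamma_N(\alpha,\beta).$$

*The same holds with $\mu$ and $\nu$ exchanged.*

*Proof.* Condition on all block coordinates. With probability $w$ they lead to a fresh leaf. Otherwise the reachable leaves are stale and form a tree of depth at most $d$ on the voters.

Refining that tree to depth $d$ can only increase the sum of positive parts. The refined tree has one leaf for each string of $d$ answers. By exchangeability of the voters, its sum is exactly $\Gamma_N(\alpha,\beta)$, in either order of $\mu$ and $\nu$. Now average over the block coordinates, using convexity of the positive part. □

The *overlap* of a partition of the sample is $\sum_E\min(P_1(E),P_0(E))$, summed over its cells $E$. A score that is constant on the cells has KS loss at least the overlap.

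#### A.1.3 Scores with no margin to spare

**Lemma 5.** *Let $\theta>0$, and let $L^*$ be the least value of $\widehat{\mathrm{KS}}$ on $\mathcal T_d$. Suppose $\bar S\le\theta/2$ on positives and $\bar S\ge-\theta/2$ on negatives. If $S\in[-1,1]^n$ and $\|S-\bar S\|_\infty\le\zeta$, then every update $S'=(1-\lambda)S+\lambda h$ satisfies*

$$\widehat{\mathrm{KS}}_\theta(S')\ge L^*\qquad\text{or}\qquad\|S'-\bar S\|_\infty\le(1+4/\theta)\zeta.$$

*Proof.* If $\lambda\le2\zeta/\theta$, then $\|S'-S\|_\infty\le2\lambda$ gives the second alternative.

Otherwise, a positive $x$ and a negative $x'$ in the same leaf of $h$ satisfy

$$S'(x)-S'(x')\le(1-\lambda)(\theta+2\zeta)<\theta.$$

So, for any threshold in (2), each leaf has all its positives or all its negatives counted as errors. The loss is then at least the overlap of the leaves. Relabelling the leaves by $\pm1$ attains this overlap, which is therefore at least $L^*$. □

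### A.2 Proofs of the results in the paper

When $\theta=0$, scores are left unnormalized and steps are written $S\mapsto S+g$.

#### Proof of Theorem 1

*Upper bound.* Let $S$ have loss $L$. Take $g$ from Lemma 1, put $U=\{g=1\}$, and add a large multiple of $\mathbf 1_U$ to $S$.

A misranked pair $(x,x')$ is repaired if $x\in U$ and $x'\notin U$, which has probability at least $\pi_+-\pi_-$. A correctly ranked pair is broken only if $x'\in U$, which has probability at most $\pi_-$. The optimal step does at least as well as this average, so its loss is at most

$$L(1-\pi_++\pi_-)+(1-L)\pi_-=(1-\pi_+)L+\pi_-.$$

Iterating gives $\pi_-/\pi_++(1-\pi_+)^T$. The claim follows from $\pi_-/\pi_+=r(c)/(1-r(c))$ and $\pi_+\ge c/2$.

*Lower bound: the sample.* Apply Lemma 2 with $c=1/(2T)$. Write $r=r(c)$ and $\kappa=r(1)/2$, so that $2T\Delta=e_*-r$. Choose any rational $\rho\in(0,\kappa r)$. Then choose a rational $\delta>2\kappa\Delta$ so close to $2\kappa\Delta$ that

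$$a:=\rho+T\delta<\kappa e_*.$$

Since $a<e_*$, for large $N$ we have

$$(1-a)\omega_N/4\ge\kappa(1-e_*),\qquad2\kappa\,\Gamma_N(e_*,1-e_*)<\delta.\tag{7}$$

The negatives form one type. The positives have a *right* type of mass $1-a$, one *wrong* type of mass $\rho$, and $T$ further wrong types of mass $\delta$ each. Each of these $T$ types has its own hidden sign, called a *flag*, which is raised exactly on that type.

Let $S_0$ equal $0$ on negatives, $1$ on right positives, and $-(2^{d+1}+1)$ on wrong positives.

*Induction claim.* In every run and for every $t\le T$, the difference $S_t-S_0$ depends only on $t$ flag blocks. Moreover, the misranked pairs are exactly those whose positive is wrong and carries none of these $t$ flags.

This holds for $t=0$. For $t=T$ it gives loss $\rho$, which proves the theorem. Assume it for some $t<T$, and call the $t$ blocks old.

Every assignment to the old blocks with no flag raised occurs on both a right positive and a negative. Right positives outrank negatives, so $S_t-S_0$ varies by less than $1$ over these assignments. Consequently:

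- every remaining wrong positive is below every negative by more than $2^{d+1}$;
- every right positive is above every negative by less than $2$.

Adding a large multiple of the indicator of a new flag reduces the loss by $\delta$. It remains to bound the reduction achieved by an arbitrary tree $g$.

*Clustering the leaves.* Call a leaf *live* unless it reads a raised flag. Let $\mu_\ell$ and $\nu_\ell$ be the leaf distributions of right positives and of negatives. Both are supported on live leaves. They agree on fresh leaves. On stale leaves they are the averages of $\mu_\ell(z)$ and $\nu_\ell(z)$ over the assignments $z$ with no flag raised. The remaining wrong positives put mass at most $a\mu_\ell$ on each live leaf, and total mass $w\delta$ on the other leaves.

Sort the live leaves by the value of $g$, and cut the list at every gap of size at least $2$. Each resulting cluster has diameter less than $2^{d+1}$. A wrong positive in a live leaf can therefore overtake a negative only from a higher cluster. A right positive falls behind every negative in a higher cluster.

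Let $C$ and $C'$ be the cluster indices of independent leaves drawn from $\mu$ and $\nu$. The reduction in loss is at most

$$w\delta+a\Pr\{C>C'\}-(1-a)\Pr\{C<C'\}.\tag{8}$$

By Lemma 4 and convexity, $\sum_\ell\min(\mu_\ell,\nu_\ell)\ge\omega_N$. Let $m$ be a median cluster for the measure $\min(\mu,\nu)$. Then $\Pr\{C\le m\}$ and $\Pr\{C'\ge m\}$ are both at least $\omega_N/2$. Hence

$$\Pr\{C<C'\}\ge\frac{\omega_N}4\big(\Pr\{C'>m\}+\Pr\{C<m\}\big),$$

while

$$\Pr\{C>C'\}\le\Pr\{C>m\}+\Pr\{C'<m\}.$$

By (7) and $a<\kappa e_*$, the last two terms of (8) total at most

$$\kappa\sum_\ell\Big[\big(e_*\mu_\ell-(1-e_*)\nu_\ell\big)_++\big(e_*\nu_\ell-(1-e_*)\mu_\ell\big)_+\Big]\le2\kappa(1-w)\Gamma_N(e_*,1-e_*).$$

Here fresh leaves contribute nothing because $e_*\le1/2$, and Lemma 4 bounds the stale leaves.

*Conclusion.* By (7), the reduction is less than $\delta$ unless $w=1$. So every optimal tree has $w=1$ and depends only on one new block.

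In that case $\mu=\nu$, and (8) equals $\delta-(1-2a)\Pr\{C>C'\}$. As $a<1/2$, optimality forces $\Pr\{C>C'\}=0$. Only pairs carrying the new flag can then be repaired. To gain $\delta$, the tree must repair all of them and break no other pair. This proves the claim for $t+1$. □

#### Proof of Theorem 2

*Upper bound.* Let $S$ have loss $L$ at threshold $s$. Add a large multiple of the tree from Lemma 1, keeping the same threshold. Each misclassified point is repaired with probability at least $\pi_+$. Each other point becomes misclassified with probability at most $\pi_-$. The measure $P_0+P_1$ has total mass $2$, so the optimal step has loss at most

$$(1-\pi_+)L+\pi_-(2-L)=(1-c)L+2c\,r(c).$$

Iterate, starting from $L\le1$.

*Lower bound: the sample.* Apply Lemma 2 with $c=1/T$ and write $r=r(c)$, so that $T\Delta=e_*-r$. Choose nonnegative integers $m_0,m_1\le T/2$ with $m_0+m_1=T-1$, and any rational $\rho\in(0,r)$. Put $e_y=\rho+m_y\delta$. At $\delta=2\Delta$, Lemma 2 gives

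$$e_0,e_1<e_*,\qquad e_0+e_1<2r(1),\qquad e_0+e_1<1-\delta.\tag{9}$$

Fix a rational $\delta>2\Delta$ for which (9) still holds. Then take $N$ so large that

$$e_0+e_1<\omega_N,\qquad2\Gamma_N(e_*,1-e_*)<\delta.\tag{10}$$

Class $y$ has a right type of mass $1-e_y$, one wrong type of mass $\rho$, and $m_y$ further wrong types of mass $\delta$. Each of the $T-1$ further types has its own flag, as in the previous proof. One more hidden sign, the *decoy* $Z$, equals $2y-1$ on right types and $1-2y$ on wrong types. Let $S_0=0$.

*Induction claim.* In every run and for $1\le t\le T$, the score $S_t$ depends only on the decoy block and $t-1$ flag blocks, and its loss is

$$L_t=e_0+e_1-(t-1)\delta.$$

Since $L_T=2\rho$, this proves the lower bound.

*First round.* No block is old. By Lemma 4, the stale leaves of any tree contribute at least $(1-w)\omega_N$ to its overlap. The fresh leaves contribute $w(e_0+e_1)$ if they read the decoy, and $w(1-\delta)$ if they read a flag. The tree computing $Z$ has loss $e_0+e_1$. By (9) and (10), every optimal tree therefore has $w=1$ and reads the decoy.

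*Later rounds.* Assume the claim for some $t<T$, and call its $t$ blocks old. Let $a_y\le e_y$ be the mass of wrong points in class $y$ that carry no old flag, so that $a_0+a_1=L_t$.

Partition the sample by the assignment $z$ to the old blocks. A cell with a raised flag contains only one label. With $\sigma=2^{-(d-1)t}$, the other cells are of two kinds, with $1/\sigma$ cells of each:

$$(P_1(z),P_0(z))=\begin{cases}\sigma\,(a_1,\ 1-e_0),&Z=-1,\\ \sigma\,(1-e_1,\ a_0),&Z=1.\end{cases}$$

Since $e_0,e_1<1/2$, the overlap of this partition is $L_t$. The score $S_t$ attains it, so its optimal threshold errs exactly on the remaining wrong points. Adding a large multiple of the indicator of a new flag, with the appropriate sign, therefore reduces the loss by $\delta$.

Now let $g$ be any tree. The score $S_t+g$ is constant on the cells $(z,\ell)$. Refining by the leaves lowers the overlap by

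$$\sum_{z:\,Z=-1}\sum_\ell\big(P_1(z,\ell)-P_0(z,\ell)\big)_++\sum_{z:\,Z=1}\sum_\ell\big(P_0(z,\ell)-P_1(z,\ell)\big)_+,$$

where $z$ ranges over assignments with no flag raised. The leaves contribute as follows:

- Stale leaves contribute at most $2(1-w)\Gamma_N(e_*,1-e_*)$, by Lemma 4 and $a_y\le e_y<e_*$.
- Fresh leaves that read a raised flag contribute $w\delta$ in total.
- The other fresh leaves contribute nothing. Within a cell $z$, each receives a fraction $2^{1-d}$ of the right points and at most that fraction of the wrong points.

The loss therefore falls by at most

$$w\delta+2(1-w)\Gamma_N(e_*,1-e_*).$$

By (10), this is at most $\delta$, with equality only if $w=1$. Every optimal tree thus depends only on one new flag block and gains exactly $\delta$. This completes the induction.

The limit follows from (6), taking $c=p^d+q^d$ in the upper bound and using $R=\exp(2\operatorname{artanh}\gamma)$. □

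#### Proof of Corollary 1

The first assertion follows from the limit in Theorem 2, since $\mathcal W_{\mathrm{KS}}$ is nonincreasing.

Note that $\varepsilon=2\psi(u)$. Theorem 2 gives $r(1/T_\varepsilon)\le\psi(u)$, so Lemma 3(b) yields the lower estimate on $\log T_\varepsilon$.

For the upper estimate, fix $v>u$ with $v<\liminf d\gamma$, and take $c$ from Lemma 3(a) applied to $v$. By Theorem 2,

$$T_\varepsilon\le\left\lceil\frac1c\log\frac1{\varepsilon-2\psi(v)}\right\rceil.$$

Take logarithms, pass to the limit, and let $v\downarrow u$. When $d\gamma\to\infty$, use $I(z)\sim z^2/2$.

For AUC, the upper estimate follows in the same way from Theorem 1, with any fixed $v$ such that $\exp(-2v)<\varepsilon$. Conversely, if $\mathcal W_{\mathrm{AUC}}(T)\le\varepsilon$, then Theorem 1 and (6) give $r(1/(2T))\le(8+o(1))\varepsilon$. For $\varepsilon<1/16$ this is eventually at most $\psi(v)$ for some fixed $v>0$, and Lemma 3(b) applies. □

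#### Proof of Theorem 3

*Upper bound.* Let $S$ have top set $M$ and loss $\varepsilon\ge\frac{\sqrt2}\gamma(1-\gamma)^{d/2-1}$. It suffices to find a step that reduces the loss by $(\gamma/2)^d\varepsilon$.

Define four counting measures, each divided by $n$:

- $A$ counts positives outside $M$, and $B$ counts negatives outside $M$;
- $A'$ counts negatives inside $M$, and $B'$ counts positives inside $M$.

Their total masses satisfy $|A|\ge|A'|=\varepsilon$, because $k\le n_1$. We construct a set $U$ to promote and a disjoint set $V$ to demote, tracking the ratios

$$\chi=B(U)/A'(V),\qquad\chi'=B'(V)/A(U).$$

Draw a stump $h$ from the weights of $F$. For a positive $x$ and a negative $x'$, the event $\{h(x)=1,\,h(x')=-1\}$ has probability at least $p-q=\gamma$. Hence for some $h$, the sets $U=\{h=1\}$ and $V=\{h=-1\}$ satisfy $A(U)A'(V)\ge\gamma|A||A'|$. Starting from these sets, and using $|B||B'|\le1/4$,

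$$A(U),A'(V)\ge\gamma\varepsilon,\qquad\chi,\chi'\le\frac1{\gamma\varepsilon},\qquad\chi\chi'\le\frac1{4\gamma\varepsilon^2}.$$

Suppose $\chi>1/2$. For a new random stump $h$, let $\alpha$ and $\beta$ be the fractions of $A(U)$ and $B(U)$ that lie in $\{h=1\}$. Then

$$\mathbb E\left[\alpha-\frac\beta{1-\gamma}\right]\ge p-\frac12=\frac\gamma2.$$

So some $h$ has $\alpha\ge\gamma/2$ and $\beta\le(1-\gamma)\alpha$. Replace $U$ by $U\cap\{h=1\}$. If instead $\chi\le1/2<\chi'$, refine $V$ symmetrically. Stop when both ratios are at most $1/2$.

After $m$ refinements,

$$\chi\chi'\le\frac{(1-\gamma)^m}{4\gamma\varepsilon^2},\qquad\max(\chi,\chi')\le\frac{(1-\gamma)^{m-1}}{(\gamma\varepsilon)^2}.\tag{11}$$

Indeed, (11) holds for $m=0$. Refining $U$ multiplies both $\chi$ and $\chi\chi'$ by at most $1-\gamma$. Since $\chi>1/2$ before that step, the new value of $\chi'$ is at most $(2/\gamma)\chi'\le(4/\gamma)\chi\chi'$ in terms of the old values. This gives (11) for $m+1$, and refining $V$ is symmetric.

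By (11) and the assumption on $\varepsilon$, the process stops after at most $d-1$ refinements. Thus $\mathbf 1_U-\mathbf 1_V\in\mathcal T_d$, and both $A(U)$ and $A'(V)$ are at least $2(\gamma/2)^d\varepsilon$.

Add a large multiple of this tree. Then $M'=(M\cup U)\setminus V$ is an initial segment of the new ranking. There are two cases:

- If $|M'|\ge k$, counting the negatives in $M'$ bounds the new loss by $\varepsilon-A'(V)+B(U)$.
- If $|M'|<k$, counting the positives in $M'$ bounds it by $\varepsilon-A(U)+B'(V)$.

Since $\chi,\chi'\le1/2$, both bounds are at most $(1-(\gamma/2)^d)\varepsilon$.

*Lower bound.* Use a masked sample with no hidden signs and $k=n_0=n_1$. Each class has a wrong type of rational mass $e\in(0,1/(1+R^d))$ and a right type of mass $1-e$. For large $N$, every leaf $\ell$ of every tree satisfies

$$\min\big(P_1(\ell),P_0(\ell)\big)>e\,\big(P_1(\ell)+P_0(\ell)\big),\tag{12}$$

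because the limiting likelihood ratios lie in $[R^{-d},R^d]$.

Let $S_0=2y-1$ on right points and $S_0=2^{T+1}(1-2y)$ on wrong points. The top set $M$ consists of the right positives and the wrong negatives, and its loss is $e/2$. We show by induction that $S_t$ has top set $M$, and that $S_t-S_0$ has range of length at most $2^{t+1}-2$.

Assume this for some $t<T$, and let $M'$ be the top set after adding a tree $g$. The new loss is $\frac14[P_1(M'^c)+P_0(M')]$. Within each leaf, wrong positives still rank below all negatives, and wrong negatives still rank above all positives.

If $M'$ corrects any wrong point in a leaf, it therefore errs on an entire class in that leaf. By (12), this costs strictly more than $M$ does there. In any other leaf, $M'$ makes every error that $M$ makes. So a step that does not increase the loss has $M'=M$.

Each leaf contains a right positive and a right negative. Hence $M'=M$ forces the range of $g$ to have length at most $2+(2^{t+1}-2)$. The range of $S_{t+1}-S_0$ then has length at most $2^{t+2}-2$, which completes the induction. Finally, let $e\uparrow1/(1+R^d)$. □

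#### Proof of Theorem 4

(i) Lemma 1 with $c=1$ gives a $\pm1$-valued $h\in\mathcal T_d$ with $P_1\{h=-1\}+P_0\{h=1\}\le2r(1)$. Under $(1-\lambda)S_0+\lambda h$, the set $\{h=1\}$ lies above $\{h=-1\}$ by at least $4\lambda-2$. This exceeds $\theta$ for $\lambda$ near $1$. So the first round has loss at most $2r(1)$, and later rounds cannot increase it.

(ii) Use a masked sample with no hidden signs, in which each class has a right type and a wrong type of rational mass $e>0$, where $r(1)-\eta/2<e<r(1)$. For large $N$, Lemma 4 gives $L^*\ge\omega_N>2e$.

Let $\bar S=(2y-1)\theta/2$ on right points and $\bar S=1-2y$ on wrong points. Obtain $S_0$ by adding $(2y-1)\zeta$ on the right points, for a small $\zeta>0$. The threshold $s=-\theta/2$ shows that $\widehat{\mathrm{KS}}_\theta(S_0)\le2e$.

Every iterate then has loss below $L^*$, so Lemma 5 gives

$$\|S_T-\bar S\|_\infty\le(1+4/\theta)^T\zeta.$$

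The same bound holds for averages of outputs. If $\zeta$ is small enough, any such score orders the four types, from lowest to highest, as wrong positives, right negatives, right positives, wrong negatives. A threshold that corrects any wrong point then misclassifies a whole class. Hence $\widehat{\mathrm{KS}}=2e$, and $\widehat{\mathrm{KS}}_\theta\ge\widehat{\mathrm{KS}}$ always holds.

(iii) Choose a $\pm1$-valued $h\in\mathcal T_d$ with $P_1\{h=-1\}+P_0\{h=1\}=L^*$. Put $\bar S=\theta h/2$ and $S_1=(\theta/2+\zeta)h$, where $\zeta>0$ satisfies $\theta/2+\zeta<1$ and $(1+4/\theta)\zeta\le\theta/2$. Then $\widehat{\mathrm{KS}}_\theta(S_1)=L^*$. This is an optimal first step, since every first step from $S_0=0$ produces a tree.

By Lemma 5, an update $S'$ of $S_1$ with loss below $L^*$ would satisfy $\|S'-\bar S\|_\infty\le\theta/2$. For such a score, consider a threshold $s$ in (2):

- Counting a positive with $h=-1$ as correct requires $s<-\theta$, which makes every negative an error.
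- Counting a negative with $h=1$ as correct requires $s\ge0$, which makes every positive an error.
- Any other threshold makes all the errors of $h$.

Since $L^*\le1$, the loss is at least $L^*$ in every case. No update improves on $S_1$, so taking $\lambda_t=0$ for all $t\ge2$ gives a run. □

#### Proof of Proposition 1

Call a pair of a positive $x$ and a negative $x'$ *correct* if $S(x)-S(x')>\theta$. Enlarging the set of correct pairs cannot increase either loss. For AUC this is immediate. For KS, the positives and negatives counted as correct at an optimal threshold form only correct pairs, so they can still be separated with margin $\theta$. Both losses vanish when all pairs are correct.

Let $S$ have loss $L>0$, and write $F=\sum_j\alpha_jh_j$. Add the terms $\zeta\alpha_jh_j$ one at a time, cycling through $j$. If $G$ is the sum added so far and $|G|$ its total weight, the scores $(S+G)/(1+|G|)$ form a sequence of updates (4). A pair is correct exactly when

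$$D=(S+G)(x)-(S+G)(x')-\theta(1+|G|)>0.$$

A full cycle raises every $D$ by at least $\zeta(2\gamma-\theta)$, and a partial cycle lowers it by at most $4\zeta$. Choose $\zeta>0$ with $4\zeta$ below every initially positive value of $D$. Then the loss stays at most $L$ along the sequence and eventually reaches zero.

Follow this sequence as long as no available step has loss below $L$. During that time its steps are optimal. After finitely many rounds a step with smaller loss becomes available. Take an optimal step and restart the construction. The loss takes finitely many values, so it reaches zero. □
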